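# The optimal cost of preconditioned matrix functions in exponential integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many products with a real sectorial matrix $A$ are needed to compute $f(A)v$ to accuracy $\varepsilon$ when only a symmetric positive definite preconditioner, equivalent to $A$ in the sense of numerical ranges, can be factorized. The count is in exact arithmetic, in the worst case over all dimensions, and without products with $A^T$. Up to a remainder controlled by real-pole approximation of $f$, it equals $\sum_j\log_+(E_j/\varepsilon)/\log(1/\rho)$. Here $E_j$ is the error of best rational approximation of degree $j$ on the sector and $\rho$ is the convergence factor for linear systems. The lower bound holds for all adaptive randomized algorithms. It is attained by an inner–outer iteration that feeds inner residuals into later right-hand sides. For the functions $\varphi_k$ of exponential integrators, on any sector of semiangle below $\pi/2$, the cost is asymptotic to an explicit multiple of $\log^2(1/\varepsilon)$. The constant comes from best approximation with free complex poles, but one real pole and one factorization attain it.

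## 1 Introduction

An exponential integrator for a stiff system $u'=Lu+\mathcal N(u)$, with $L$ a discretized sectorial operator, spends most of its time on vectors $\varphi_k(hL)v$. Here $h$ is the step size and
$$\varphi_0(z)=e^z,\qquad \varphi_{k+1}(z)=\frac{\varphi_k(z)-1/k!}{z}.$$
The restricted-denominator (RD) method of Moret and Novati [13] and of van den Eshof and Hochbruck [9] approximates them by polynomials in $(I-\delta L)^{-1}$. Put $\ell=\log(1/\varepsilon)$. For a suitable $\tau=h/\delta$, accuracy $\varepsilon$ takes $O(\ell)$ linear solves, independently of the mesh. The best factor per solve is $\sqrt2-1$ on the half-line [1], and rates on sectors are given in [22].

Novati [16, Section 8] discusses what this means inside an integrator. He expects inner iterations to be too expensive, and he recommends keeping one sparse factorization for as long as possible while the step size and the Jacobian change. This raises a basic question: what does $\varphi_k(hL)v$ cost if the factorization at hand belongs to another matrix $L_0$, such as an old diffusion matrix?

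Using $I-\delta L_0$ as a preconditioner gives $O(\ell)$ inner steps per solve, hence $O(\ell^2)$ in all. The inner tolerances can be relaxed as the outer iteration proceeds [9, 20], and an error analysis with inexact solves is given in [17]. For linear systems there are lower bounds valid for arbitrary algorithms [15, 7]. These results do not say whether the two loops can be merged into one of length $O(\ell)$, or what the least total work is.

We answer this for general functions $f$, when $L_0$ is symmetric and equivalent to $L$ in the sense of Section 2. Let $\rho$ be the convergence factor of the preconditioned iteration for linear systems. Let $E_j(f)$ be the error of best rational approximation of degree $j$ on the sector. We prove that the optimal worst-case number of products with $L$ is
$$\frac1{\log(1/\rho)}\sum_{j\ge0}\log_+\frac{E_j(f)}{\varepsilon}+O(m\log\nu).\tag{1}$$
Here $m$ is the degree of any $\varepsilon/5$-approximant with real poles, and $\nu$ is $2+m+\ell$ plus the logarithm of the ratio of its extreme poles.

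For $\varphi_k$ the remainder is $O(\ell\log\ell)$. In the symmetric case (1) is then asymptotic to
$$\frac{\ell^2}{2\log(9.28903\ldots)\,\log(1/\rho)}.$$
So the loops cannot be merged. However, the optimum is asymptotically about five times smaller than the cost of solving all $\ell/\log(1+\sqrt2)$ systems of the RD method to full accuracy. For fractional powers of symmetric matrices, (1) gives an explicit multiple of $\ell^3$.

The algorithm borrows two ideas from digital filter design: error feedback [12], and the determinant of Hankel singular values by which Mullis and Roberts allocate word lengths [14]. Hiding a matrix by a rotation is standard in lower bounds [15, 5, 7]. The main new ingredient of the lower bound is a stiff matrix for which every Hankel singular direction requires its own inner iteration.

Section 2 defines the problem, and Section 3 collects estimates for rational functions. Section 4 presents the algorithm and Section 5 proves the lower bound. Section 6 combines them and evaluates (1) for particular functions.

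## 2 The preconditioned problem

We write $A=-hL$ and $A_0=-hL_0$. The Euclidean norm is $\|\cdot\|$ and the numerical range is $F(\cdot)$.

Fix a compact convex set $\Omega\subset\{\operatorname{Re}z>0\}$ that is symmetric about the real axis, contains $1$, and is not a single point. Two real matrices of the same order form an **$\Omega$-pair** if $A_0$ is symmetric positive definite and
$$\frac{x^HAx}{x^HA_0x}\in\Omega\qquad\text{for all complex }x\ne0.\tag{2}$$
This does not depend on $h$. For advection–diffusion with Dirichlet conditions and constant velocity, preconditioned by a diffusion operator, $\Omega$ can be a rectangle independent of the mesh.

Let $\Phi$ map the exterior of $\Omega$ conformally onto $|w|>1$, fixing $\infty$. Set
$$\rho=\frac1{|\Phi(0)|},\qquad \theta=\max_{\omega\in\Omega}|\arg\omega|<\frac\pi2,\qquad \Sigma=\{\lambda:|\arg\lambda|\le\theta\}\cup\{0\}.$$
Then $F(A)\subset\Sigma$. If $\Omega=[1,\kappa]$, condition (2) says that $A$ is symmetric with $A_0\le A\le\kappa A_0$. In this case $\theta=0$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

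Call $f$ **admissible** if it is continuous on $\Sigma\cup\{\infty\}$, analytic in the interior, real on $[0,\infty)$, and $\|f\|_\Sigma:=\sup_\Sigma|f|\le1$.

An algorithm receives all of $A_0$ and a real unit vector $v$. It accesses $A$ only by requesting products $Ax$ for real vectors $x$. It may be adaptive and randomized, and all other computations are free. We denote by $N_f(\varepsilon)$ the least $N$ for which some algorithm, for every $\Omega$-pair of every order and every $v$, uses at most $N$ products and returns $y$ with
$$\|y-f(A)v\|\le\varepsilon$$
with probability at least $1/2$.

Let $E_j(f)=\inf\|f-\tilde r\|_\Sigma$ over rational functions $\tilde r$ of degree at most $j$. Their coefficients may be taken real or complex, since the proofs cover both conventions. With $\log_+=\max(\log,0)$, put
$$\Lambda_f(\varepsilon)=\sum_{j\ge0}\log_+\frac{E_j(f)}\varepsilon .$$

In Sections 3–5 we fix an admissible $f$, a tolerance $0<\varepsilon<1$, and a real rational function
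$$r(\lambda)=\frac{p(\lambda)}{\prod_{j=1}^m(\lambda+s_j)},\quad \deg p\le m,\quad s_1\ge\dots\ge s_m>0,\quad \|f-r\|_\Sigma\le\frac\varepsilon5 .\tag{3}$$
The RD case is $s_1=\dots=s_m=\tau$. The numerical range is a $(1+\sqrt2)$-spectral set [6], so
$$\|f(A)-r(A)\|\le\varepsilon/2.\tag{4}$$

Define
$$\nu=2+m+\ell+\log(s_1/s_m).$$
The positive constants $C,c$ depend only on $\Omega$. We write $X\preceq Y$ for $X\le\nu^CY$.

## 3 General bounds for rational functions with real poles

With $\alpha=2(\pi-\theta)/\pi\in(1,2]$, the function $\psi(\zeta)=-\zeta^\alpha$ maps $\operatorname{Re}\zeta>0$ conformally onto $\mathbb C\setminus\Sigma$. Let
$$\mathcal D_j=\Big\{z:\ \frac{s_j}{4\nu^2}<|z|<4\nu^2s_1,\quad|\arg z|>\theta+\frac1\nu\Big\}.$$
Note that $\int_{\partial\mathcal D_j}|dz|/|z|\le C\nu$.

**Lemma 1.** *Let $q$ be rational and bounded at $\infty$, with at most $2m$ poles, all in $[-s_1,-s_j]$. Then $|q|\le9\|q\|_\Sigma$ outside $\mathcal D_j$.*

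**Proof.** Write the poles as $\psi(\zeta_i)$ with $\zeta_i>0$. The maximum principle gives
$$|q(\psi(\zeta))|\le\|q\|_\Sigma\prod_i\left|\frac{\zeta+\zeta_i}{\zeta-\zeta_i}\right|=\|q\|_\Sigma\prod_i\left(\frac{1+k_i}{1-k_i}\right)^{1/2},\qquad k_i=\frac{2|\zeta|\zeta_i}{|\zeta|^2+\zeta_i^2}\cos(\arg\zeta).$$
If $\psi(\zeta)\notin\mathcal D_j$, one of the two factors of $k_i$ is at most $1/\nu$. The product is then at most $((\nu+1)/(\nu-1))^\nu\le9$. ∎

Let $\mathcal R_j$ be the space of functions $q(\lambda)/\prod_{i\le j}(\lambda+s_i)$ with $q$ a polynomial of degree less than $j$. On $\mathcal R=\mathcal R_m$ we use the norms
$$\|g\|_2^2=\int_{\partial\Sigma}|g|^2\,|d\lambda|,\qquad \|g\|_w=\sup_{\Sigma}|\lambda|^{1/2}|g(\lambda)|.$$
For $\theta=0$ the half-line is counted twice in $\partial\Sigma$.

Put $t_-=s_m/(4\nu^2)$, $t_+=4\nu^2s_1$ and $\eta=\nu^{-C_0}$, where $C_0\ge2$ is a sufficiently large constant. A **grid** is a geometric progression $\{\lambda_i\}$ of ratio $e^\eta$ on a ray with argument in $[\max(0,\theta-\eta),\theta]$. Its first modulus lies in $[t_-/20,t_-/9]$ and its last in $[9t_+,20t_+]$. A grid has $\preceq1$ points.

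**Lemma 2.** *For $g\in\mathcal R$ we have $\|g\|_2\preceq\|g\|_w\preceq\|g\|_2$, and*
$$|g'(\lambda)|\le C\nu\|g\|_w|\lambda|^{-3/2}\quad\text{on }\Sigma.\tag{5}$$
*If $g$ has real coefficients, then on every grid*
$$\|g\|_w\le2\max_i|\lambda_i|^{1/2}|g(\lambda_i)|.\tag{6}$$

**Proof.** Lemma 1 for $q=\lambda g^2$ gives $|g|\le3\|g\|_w|\lambda|^{-1/2}$ outside $\mathcal D_m$. Cauchy's estimate on the disc of radius $|\lambda|\sin(1/\nu)$ about $\lambda$ yields (5).

Since $q(0)=q(\infty)=0$, the Schwarz lemma gives $|q|\le9\|g\|_w^2|\lambda|/t_-$ for $|\lambda|\le t_-$, and $|q|\le9\|g\|_w^2t_+/|\lambda|$ for $|\lambda|\ge t_+$. Hence $\|g\|_2^2\le C\nu\|g\|_w^2$. It also follows that $\|g\|_w$ is attained at a point of $\partial\Sigma$ with modulus in $[t_-/9,9t_+]$. For real $g$ this point can be taken on the upper ray.

By (5), $|\lambda^{1/2}g|\ge\|g\|_w/2$ at all points of $\Sigma$ within relative distance $c/\nu$ of that point. This gives the remaining inequalities. ∎

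Choose an orthonormal basis $g_1,\dots,g_m$ of $(\mathcal R,\|\cdot\|_2)$ with real coefficients and $g_j\in\mathcal R_j$. By partial fractions, the divided difference of $r$ has the form
$$r[\lambda,\mu]=\frac{r(\lambda)-r(\mu)}{\lambda-\mu}=\sum_{i,j=1}^mK_{ij}\,g_i(\lambda)g_j(\mu)\tag{7}$$
with a real matrix $K$. Let $\sigma_0\ge\dots\ge\sigma_{m-1}$ be its singular values. They are also those of the kernel $r[\lambda,\mu]$ on $L^2(\partial\Sigma)$. Put
$$\Delta(r)=\sum_{j<m}\log_+(\sigma_j/\varepsilon).$$

**Proposition 3.** *For $j<m$ we have $\sigma_j\preceq E_j(r)\preceq\sigma_j$. Consequently*
$$|\Delta(r)-\Lambda_f(\varepsilon)|\le Cm\log\nu.\tag{8}$$

**Proof.** Take two grids $\{\lambda_i\}$ and $\{\mu_i=e^{\eta/2}\lambda_i\}$, and adjoin to each its complex conjugates. The matrices $U=(|\lambda_i|^{1/2}g_j(\lambda_i))$ and $V=(|\mu_i|^{1/2}g_j(\mu_i))$ have real Gram matrices. By Lemma 2 their smallest singular values are $\succeq1$. The entries of $UKV^T$ are $|\lambda_i\mu_l|^{1/2}r[\lambda_i,\mu_l]$.

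If $\tilde r$ has degree at most $j$, the same matrix formed with $\tilde r$ has rank at most $j$. Corresponding entries differ by at most $4\|r-\tilde r\|_\Sigma/\eta$, because $|\lambda_i-\mu_l|\ge\frac\eta2|\lambda_i\mu_l|^{1/2}$. Thus $\sigma_j\preceq E_j(r)$.

For the converse we use two known facts. They concern real rational functions $R$ of degree at most $m$, bounded at $\infty$, with all poles in $\operatorname{Re}\zeta>0$.

* *Balanced truncation* [10, Section 9]. Let $\varsigma_0\ge\varsigma_1\ge\dots$ be the singular values of the Hankel form $(a,b)\mapsto\sum\operatorname{Res}(Rab)$ on $H^2(\operatorname{Re}\zeta>0)$. There is $R_j$ of the same kind and of degree at most $j$ with $\|R-R_j\|_{i\mathbb R}\le2m\varsigma_j$.
* *The Faber transform* [8, 3]. There is a linear map $\mathcal F$ such that $\mathcal FR$ is real rational of the same degree as $R$, the difference $R-(\mathcal FR)\circ\psi$ is analytic in $\operatorname{Re}\zeta>0$, and $\|\mathcal FR\|_\Sigma\le3\|R\|_{i\mathbb R}$. This is the usual statement for a convex compact set, in the variables $1/(1+\lambda)$ and $(1+\zeta)/(1-\zeta)$.

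Let $R$ be the sum of the principal parts of $r\circ\psi$. Then $r-\mathcal FR$ has no poles and is constant. Hence $E_j(r)\le6m\varsigma_j$, and it remains to show $\varsigma_j\le C\sigma_j$.

For $a$ in the dense set of rational elements of $H^2$, put $\tilde a=(a/\sqrt{\psi'})\circ\psi^{-1}$ and $\pi_a(g)=\sum\operatorname{Res}(g\tilde a)$. The residue theorem expresses $\pi_a(g)$ as an integral over $\partial\Sigma$, and $\|\tilde a\|_{L^2(\partial\Sigma)}=\|a\|_{L^2(i\mathbb R)}$. By Bessel's inequality the vector $(\pi_a(g_i))_i$ has norm at most $C\|a\|_{H^2}$. Moreover
$$\sum\operatorname{Res}(Rab)=\sum\operatorname{Res}(r\tilde a\tilde b)=-(\pi_a\otimes\pi_b)\big(r[\cdot,\cdot]\big)=-\sum_{i,j}K_{ij}\pi_a(g_i)\pi_b(g_j).$$
The middle equality is immediate for $r=1/(\lambda+s)$. It follows in general by differentiation in $s$ and linearity. So $\varsigma_j\le C\sigma_j$.

Finally, $|E_j(f)-E_j(r)|\le\varepsilon/5$ for all $j$, and $E_j(r)=0$ for $j\ge m$. This proves (8). ∎

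For $t\ge0$ define the energy norm and its dual,
$$\|x\|_{(t)}=\|(t+A_0)^{1/2}x\|,\qquad\|y\|^*_{(t)}=\|(t+A_0)^{-1/2}y\|.$$

**Lemma 4.** *For an $\Omega$-pair and $g\in\mathcal R_j$,*
$$\|g(A)y\|_{(s_j)}\preceq\|g\|_w\|y\|,\qquad \|g(A)y\|\preceq\|g\|_w\|y\|^*_{(0)},\qquad \|g(A)y\|_{(s_j)}\preceq\|\lambda g\|_\Sigma\|y\|^*_{(0)}.$$

**Proof.** For $z\in\partial\mathcal D_j$, the angle between $z$ and $x^HAx$ is at least $1/\nu$. Also $|x^HAx|\ge c\,x^HA_0x$. Hence $|x^H(A-z)x|\ge(c/\nu)\|x\|_{(|z|)}^2$, and
$$\|(A-z)^{-1}y\|_{(|z|)}\le C\nu\|y\|^*_{(|z|)}.\tag{9}$$
Partial fractions give
$$g(A)=\frac1{2\pi i}\int_{\partial\mathcal D_j}g(z)(A-z)^{-1}dz.\tag{10}$$
On this contour
$$\|x\|_{(s_j)}\le2\nu\|x\|_{(|z|)},\quad \|x\|\le|z|^{-1/2}\|x\|_{(|z|)},\quad \|y\|^*_{(|z|)}\le\min\{|z|^{-1/2}\|y\|,\ \|y\|^*_{(0)}\}.$$
Lemma 1 bounds $|g(z)|$ both by $3\|g\|_w|z|^{-1/2}$ and by $9\|\lambda g\|_\Sigma/|z|$. In each of the three cases the integrand is therefore $\preceq1/|z|$ times the asserted right-hand side. ∎

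## 4 Inner–outer iteration with residual feedback

**The inner iteration.** Consider $(s+A)x=b$ with $s>0$, and put $P=s+A_0$. Since $\Omega$ is convex and contains $1$, the matrix $\hat A=P^{-1/2}(s+A)P^{-1/2}$ has $F(\hat A)\subset\Omega$. The Faber polynomials $\Phi_n$ of $\Omega$ then satisfy $\|\Phi_n(\hat A)\|\le2$ by [2]. Also $\Phi_n(0)/\Phi(0)^n\to1$.

For $n\ge C$, run the preconditioned iteration with residual polynomial $\Phi_n/\Phi_n(0)$. With $n$ products it gives an iterate $x'$ and its residual $d'$, where $\|d'\|^*_{(s)}\le C\rho^n\|b\|^*_{(s)}$. Finish with $x=x'+P^{-1}d'$. The new residual is $d=(A_0-A)P^{-1}d'$. Since $\|A_0^{-1/2}AA_0^{-1/2}\|\le C$,
$$\|d\|^*_{(0)}\le C\rho^n\|b\|^*_{(s)}.\tag{11}$$
Computing $x$ and $d$ takes $n+1$ products with $A$ and as many solves with $P$.

**The outer iteration.** The function $(\lambda+s_j)g_j$ is a constant plus an element of $\mathcal R_{j-1}$. With $\mathbf g=(g_1,\dots,g_m)^T$ we can therefore write
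$$(\lambda+T)\mathbf g(\lambda)=\mathbf c,\qquad r=r(\infty)+\mathbf a^T\mathbf g,$$
where $T$ is real and lower triangular with $T_{jj}=s_j$.

Orthogonalize the coordinate vectors $e_m,\dots,e_1$, in this order, in the inner product with matrix $I+\varepsilon^{-2}K^TK$. This gives a unit lower triangular $B$ with
$$B^T(I+\varepsilon^{-2}K^TK)B=\operatorname{diag}(\gamma_j^2).$$
Reading off the diagonal and taking determinants,
$$\gamma_j\ge1,\qquad |B_{ij}|\le\gamma_j,\qquad\|KBe_j\|\le\varepsilon\gamma_j,\qquad\prod_{j=1}^m\gamma_j^2=\prod_{j<m}\Big(1+\frac{\sigma_j^2}{\varepsilon^2}\Big).\tag{12}$$

The method is the following, with $C_1$ a sufficiently large constant. For $j=1,\dots,m$:

1. Form $b_j=c_jv-\sum_{i<j}T_{ji}x_i-\sum_{i<j}B_{ji}d_i$.
2. Apply the inner iteration to $(s_j+A)x_j=b_j$, with
$$n_j=\left\lceil\frac{\log\gamma_j+C_1\log\nu}{\log(1/\rho)}\right\rceil.$$
3. Store $x_j$ and its residual $d_j=b_j-(s_j+A)x_j$.

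Return $y=r(\infty)v+\sum_ja_jx_j$.

The last sum in step 1 is the feedback. It lets later solves cancel most of the effect of earlier errors on $y$.

**Proposition 5.** *For every $\Omega$-pair the method gives $\|y-f(A)v\|\le\varepsilon$. It uses at most*
$$\frac{\Delta(r)}{\log(1/\rho)}+Cm\log\nu$$
*products with $A$, and as many solves with the matrices $s_j+A_0$.*

**Proof.** The count follows from (12). For the error, let $W(\lambda)=(\lambda+T)^{-1}$. Its entries in row $j$ belong to $\mathcal R_j$. The resolvent identity and (7) give
$$\mathbf g[\lambda,\mu]=-W(\lambda)\mathbf g(\mu),\qquad \mathbf a^TW(\lambda)=-\mathbf g(\lambda)^TK.\tag{13}$$

For $\lambda,\mu\in\Sigma$ we have $|\lambda||\mu|^{1/2}|g_j[\lambda,\mu]|\le C\nu\|g_j\|_w$. If $|\lambda-\mu|\ge|\lambda|/2$, this follows by bounding the two function values separately. Otherwise it follows from (5). By (13), row $j$ of $W(\lambda)$ has norm $\|g_j[\lambda,\cdot]\|_2$. Lemma 2 thus yields
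$$\|\lambda W_{jl}\|_\Sigma\preceq1.\tag{14}$$

In block notation the computed vectors satisfy $(A+T)\mathbf x=\mathbf cv-B\mathbf d$. Hence
$$\mathbf x=\mathbf g(A)v-W(A)B\mathbf d,\qquad y-r(A)v=\mathbf g(A)^TKB\,\mathbf d.\tag{15}$$

Given $C_2\ge0$, we claim that for $C_1$ large enough
$$\gamma_j\|d_j\|^*_{(0)}\le\nu^{-C_2}\qquad\text{for all }j.\tag{16}$$
Suppose this holds for the indices $i<j$. The exact solution $x_j^*=(s_j+A)^{-1}b_j$ is given by (15) with $d_j$ replaced by zero:
$$x_j^*=g_j(A)v-\sum_{l\le j}\sum_{i<j}W_{jl}(A)B_{li}d_i.$$
By (12), $\|B_{li}d_i\|^*_{(0)}\le1$. Lemma 4 and (14) give
$$\|b_j\|^*_{(s_j)}\le C\|x_j^*\|_{(s_j)}\preceq1,$$
with an exponent independent of $j$, $C_1$ and $C_2$. Now (11) proves (16) for $j$.

The function $\mathbf g^TKBe_j$ has $L^2$ norm at most $\varepsilon\gamma_j$. By (15) and Lemmas 2 and 4,
$$\|y-r(A)v\|\preceq\varepsilon\sum_j\gamma_j\|d_j\|^*_{(0)}.$$
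For $C_2$ large this makes the error at most $\varepsilon/2$. We conclude by (4). ∎

## 5 The lower bound

Let $S$ be the forward shift on $l_2=l_2(\mathbb N_0)$, and let $e_0=(1,0,0,\dots)$. We use the same symbol for an operator on $l_2$ and for its action on vector-valued sequences $\mathbb R^n\otimes l_2$. The next lemma shows that the costs of independent singular directions add up.

**Lemma 6.** *Let $0<\rho_1<1$ and $u=(1,\rho_1,\rho_1^2,\dots)$. Let $\mathcal W\subset\mathbb R^n\otimes l_2$ be an $S^T$-invariant space of finitely supported sequences, with $\dim\mathcal W\le N$. Suppose that $X\in\mathbb R^{n\times n}$ satisfies*
$$\operatorname{dist}\big((X^Ta)\otimes u,\ \mathcal W\big)\le\varepsilon_1\|a\|\qquad\text{for all }a\in\mathbb R^n.$$
*Then, with singular values numbered from $0$,*
$$N\log(1/\rho_1)\ge\sum_j\log_+\frac{\sigma_j(X)}{2\varepsilon_1}.$$

**Proof.** The operator $Z=(S^T-\rho_1)(I-\rho_1S^T)^{-1}$ is a contraction, because
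$$\|(I-\rho_1S^T)x\|^2-\|(S^T-\rho_1)x\|^2=(1-\rho_1^2)(\|x\|^2-\|S^Tx\|^2)\ge0.$$
It annihilates every $\xi\otimes u$. On $\mathcal W$ the operator $S^T$ is nilpotent. So $Z$ preserves $\mathcal W$ and $|\det Z|_{\mathcal W}|=\rho_1^{\dim\mathcal W}\ge\rho_1^N$.

Suppose $\sigma_j(X)\ge2\varepsilon_1$. Let $\xi$ be a unit vector in the span of the first $j+1$ right singular vectors of $X$. The orthogonal projection $w$ of $\xi\otimes u$ on $\mathcal W$ satisfies $\|w-\xi\otimes u\|\le\varepsilon_1/\sigma_j(X)$. Hence $\|w\|\ge1/2$ and $\|Zw\|\le\varepsilon_1/\sigma_j(X)$.

These vectors $w$ span a space of dimension $j+1$. So the $(j+1)$-st smallest singular value of $Z|_{\mathcal W}$ is at most $2\varepsilon_1/\sigma_j(X)$. All singular values are at most $1$, and multiplying them proves the lemma. ∎

**Proposition 7.** $N_f(\varepsilon)\ge\Delta(r)/\log(1/\rho)-Cm\log\nu$.

**Proof.** Fix an algorithm that meets the requirement of Section 2 with $N$ products.

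*Step 1: a stiff pair.* If $\Omega$ is real, let $\omega_0$ be its midpoint and take the upper signs below. Otherwise let $\omega_0\in\mathbb R$ be the midpoint of a nondegenerate vertical segment in $\Omega$, and take the lower signs. Put
$$\Omega_1=(1-c\eta)\Omega+c\eta\,\omega_0 .$$
For small $c$, this set contains a point $\omega$ with $\max(0,\theta-\eta)\le\arg\omega\le\theta$. Its convergence factor is $\rho_1=\rho+O(\eta)$, since $\Phi$ is analytic at $0$.

Let $\Psi(w)=\psi_1w+\psi_0+\psi_{-1}/w+\cdots$ map $|w|>1$ onto the exterior of $\Omega_1$, with real coefficients and $\Psi(1/\rho_1)=0$. The Toeplitz operator $T_\Psi=(\psi_{i-j})_{i,j\ge0}$ is a compression of multiplication by $\Psi$ on the unit circle, so $F(T_\Psi)\subset\Omega_1$. With $u$ as in Lemma 6, $(T_\Psi u)_i=\rho_1^i\Psi(1/\rho_1)=0$ for $i\ge1$. Therefore
$$T_\Psi u=\beta_0e_0,\qquad0<|\beta_0|\le C.\tag{17}$$

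Choose a grid $\lambda_1,\dots,\lambda_{n/2}$ on the ray through $\omega$. On $\mathbb R^n$ define
$$D=\operatorname{diag}(\lambda_i/\omega)\otimes I_2,\qquad G_1=I\otimes\begin{pmatrix}\operatorname{Re}\omega&-\operatorname{Im}\omega\\ \operatorname{Im}\omega&\operatorname{Re}\omega\end{pmatrix},\qquad e=\frac{(1,\dots,1)^T}{\sqrt n}.$$
For real $g\in\mathcal R$, the matrix $g(DG_1)$ consists of $2\times2$ rotations multiplied by $|g(\lambda_i)|$. By Lemma 2, the matrix $U$ with columns $D^{1/2}g_j(DG_1)e$ satisfies
$$\sigma_{\min}(U)\succeq1.\tag{18}$$

Let $d\ge n$, regard $\mathbb R^n$ as a subspace of $\mathbb R^d$, and put
$$\mathcal X=\mathbb R^d\otimes l_2,\qquad\mathcal Y=\mathbb R^n\oplus(\mathbb R^n\otimes\mathcal X).$$
We call $\mathbb R^n\otimes\mathcal X$ the output block. On $\mathcal Y$ let $\tilde D=D\oplus(D\otimes I)$ and $\tilde G=G_1\oplus(G_1\otimes I)$. Define $E:\mathcal Y\to\mathcal X$ by
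$$E(x,x')=x\otimes e_0+\big(e^T\otimes(I-\rho_1S)\big)x'.$$
On $\mathcal Y\oplus\mathcal X$, with $t>0$ and $\gamma=\nu^{-C_3}$, set
$$A_0=\begin{pmatrix}\tilde D&0\\0&tI\end{pmatrix},\qquad G=\begin{pmatrix}\tilde G&\pm\gamma E^T\\ \gamma E&T_\Psi\end{pmatrix},\qquad A=A_0^{1/2}GA_0^{1/2}.$$
The vector $v$ is $e$, placed in the first summand of $\mathcal Y$.

The block diagonal part of $G$ has numerical range in $\Omega_1$. The other part has norm at most $3\gamma$. It is symmetric for the upper sign and skew-symmetric for the lower one. By the choice of $\omega_0$, we get $F(G)\subset\Omega$ when $C_3$ is large. This is (2).

*Step 2: the solution.* Let $G_\flat=\tilde G\mp\gamma^2E^TT_\Psi^{-1}E$ be the Schur complement, and put
$$A_\flat=\tilde D^{1/2}G_\flat\tilde D^{1/2},\qquad J=\tilde D^{1/2}\tilde G\tilde D^{1/2}.$$
For $s>0$ we have $(s+A)^{-1}=A_0^{-1/2}(sA_0^{-1}+G)^{-1}A_0^{-1/2}$. As $t\to\infty$ this converges in norm to $(s+A_\flat)^{-1}\oplus0$. Hence $r(A)v\to r(A_\flat)v$.

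Consider the vectors $w=(x,Y\otimes u)\in\mathcal Y$ with $x\in\mathbb R^n$ and $Y\in\mathbb R^{n\times n}\cong\mathbb R^n\otimes\mathbb R^n$. Write $\xi(w)=x+Y^Te$. From $(I-\rho_1S)u=e_0$, $(I-\rho_1S^T)u=(1-\rho_1^2)u$ and (17),
$$(G_\flat-\tilde G)w=\mp\frac{\gamma^2}{\beta_0}\Big(\xi(w),\ (1-\rho_1^2)\,e\otimes\xi(w)\otimes u\Big).\tag{19}$$
So these vectors form a finite-dimensional subspace that contains $v$ and is invariant under $\tilde D$, $J$ and $A_\flat$.

In (7), multiplied by $\lambda-\mu$, substitute left multiplication by $J$ for $\lambda$ and right multiplication by $A_\flat$ for $\mu$. These operations commute, and we obtain
$$r(A_\flat)-r(J)=\sum_{i,j}K_{ij}\,g_i(J)(A_\flat-J)g_j(A_\flat).$$
The output block of $r(J)v$ is zero. By (19), the output block of $r(A_\flat)v$ is exactly $X\otimes u$, where
$$X=\mp\frac{\gamma^2(1-\rho_1^2)}{\beta_0}\,UKV^T$$
and $V$ has columns $\xi(\tilde D^{1/2}g_j(A_\flat)v)$.

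Replacing $A_\flat$ by $J$ in the definition of $V$ gives $U$. To compare the two, note that $x^HG_\flat x=\hat x^HG\hat x$ for $\hat x=(x,-\gamma T_\Psi^{-1}Ex)$. The proof of (9) therefore applies to $A_\flat$, as well as to $J$, with $\tilde D$ in place of $A_0$. Since $\|G_\flat-\tilde G\|\le C\gamma^2$, formula (10) and the resolvent identity give
$$\|\tilde D^{1/2}(g_j(A_\flat)-g_j(J))v\|\preceq\gamma^2.$$
Thus $\|V-U\|\preceq\gamma^2$, with an exponent independent of $C_3$. By (18) we can now fix $C_3$ so that $\sigma_{\min}(V)\ge\sigma_{\min}(U)/2$. Then
$$\sigma_j(X)\succeq\sigma_j\qquad(j<m).\tag{20}$$

To obtain matrices, compress all sequences to their first $p$ terms. This projection commutes with $A_0$, so (2) is preserved. By coercivity, the compressed resolvents at $-s_j$ converge strongly as $p\to\infty$. Choose first $t$ and then $p>N+1$ large enough. With (4), the compressed matrix, again called $A$, satisfies
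$$\|\text{output block of }f(A)v-X\otimes u\|\le\varepsilon.\tag{21}$$
These choices do not depend on $d$, because the space built with $d=n$ reduces $A$ and contains $v$. From now on $\mathcal X=\mathbb R^d\otimes\mathbb R^p$.

*Step 3: what $N$ products can reach.* The whole space is the sum of $\mathbb R^n$ and $n+1$ copies of $\mathcal X$. Let $Q$ be a Haar distributed orthogonal map of $\mathcal X$. Let $\mathbf Q$ act as the identity on $\mathbb R^n$ and as $Q$ on each copy. It commutes with $A_0$ and fixes $v$. We run the algorithm on $\mathbf QA\mathbf Q^T$, for which the solution is $\mathbf Qf(A)v$.

We generate $Q$ during the run. At any time it has been fixed on a subspace $\mathcal U\subset\mathcal X$, initially $\{0\}$. By invariance of Haar measure, its restriction to $\mathcal U^\perp$ is conditionally a uniform isometry onto $(Q\mathcal U)^\perp$. The following rules therefore reproduce the joint law of $Q$ and the run.

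* To evaluate $Q^Tx$ for $x\notin Q\mathcal U$, take the next vector from a list of independent standard Gaussian vectors in $\mathcal X$. Its normalized component orthogonal to $\mathcal U$ becomes the preimage of the normalized component of $x$ orthogonal to $Q\mathcal U$. The Gaussian vector is added to $\mathcal U$.
* To evaluate $Qx$ for $x\notin\mathcal U$, use separate randomness and add $x$ to $\mathcal U$.

We also apply $\mathbf Q^T$ to the final answer $y$. A list of $(n+1)(N+1)$ Gaussian vectors suffices. Each is a sequence of $p$ vectors in $\mathbb R^d$. Let $\mathcal G\subset\mathbb R^d$ be the span of all of these.

We claim that after $j$ products
$$\mathcal U\subset\mathcal W_j+\mathcal G\otimes\mathbb R^p,\tag{22}$$
where $\mathcal W_0=\mathbb R^n\otimes e_0$ and $\mathcal W_j=\mathcal W_{j-1}+\operatorname{span}\{Sw_j\}$ for some $w_j\in\mathcal W_{j-1}$. Such spaces are $S^T$-invariant. They are supported in positions $0,\dots,j$, so the truncation does not affect them.

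Assume (22) for $j-1$, and call its right-hand side $\mathcal Z$. After $\mathbf Q^T$ is applied to the next query, all its $\mathcal X$-components lie in $\mathcal Z$. This property is preserved by $A_0^{1/2}$ and $\tilde G$. It is also preserved by $E^T$, which involves only $I-\rho_1S^T$.

On finitely supported sequences, $T_\Psi-\psi_1S$ acts as a polynomial in $S^T$. Modulo $\mathcal Z$, the second block row of $G$ therefore produces a single vector $S(\psi_1w-\gamma\rho_1w')$, with $w,w'\in\mathcal W_{j-1}$. Take $w_j=\psi_1w-\gamma\rho_1w'$. All vectors to which $Q$ must now be applied lie in $\mathcal W_j+\mathcal G\otimes\mathbb R^p$, which proves (22).

In the same way, the output block of $\mathbf Q^Ty$ lies in $\mathbb R^n\otimes(\mathcal W_N+\mathcal G\otimes\mathbb R^p)$.

*Step 4: conclusion.* The space $\mathcal G$ is uniformly distributed, and its dimension is bounded independently of $d$. The orthogonal projections satisfy $\mathbb E\|P_{\mathbb R^n}P_{\mathcal G}\|_F^2=n\dim\mathcal G/d$. For large $d$, we thus have $\|P_{\mathbb R^n}P_{\mathcal G}\|\le1/2$ with probability greater than $1/2$. Fix an outcome in which this holds and the algorithm succeeds.

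Then $\|x+g\|\ge\|x\|/2$ for $x\in\mathbb R^n$ and $g\in\mathcal G$. So there is a projection $\Pi$ of $\mathbb R^d$ onto $\mathbb R^n$ with $\Pi\mathcal G=0$ and $\|\Pi\|\le2$. Apply $\Pi$ to the factor $\mathbb R^d$ in the output block of $\mathbf Q^Ty$. By (21), this gives an element of $\mathbb R^n\otimes\mathcal W_N$ within $4\varepsilon$ of $X\otimes u$.

Next apply $S^T/\rho_1$, which fixes $u$. The space $\mathcal W=S^T\mathcal W_N$ is $S^T$-invariant. It has dimension at most $N$, since $S^T\mathcal W_0=0$. Lemma 6 with $\varepsilon_1=4\varepsilon/\rho_1$, together with (20), gives
$$N\log(1/\rho_1)\ge\Delta(r)-Cm\log\nu.$$
Finally $\sigma_0\preceq1$ by Proposition 3, so $\Delta(r)\le Cm\nu$. As $\rho_1=\rho+O(\nu^{-2})$, replacing $\rho_1$ by $\rho$ costs at most $Cm$. ∎

## 6 The optimal cost

Propositions 3, 5 and 7 together prove the main result.

**Theorem 8.** *Let $\Omega$ be as in Section 2, let $f$ be admissible, and let $0<\varepsilon<1$. For every $r$ satisfying (3),*
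$$\left|N_f(\varepsilon)-\frac{\Lambda_f(\varepsilon)}{\log(1/\rho)}\right|\le Cm\log\nu,$$
*where $C$ depends only on $\Omega$. The deterministic method of Section 4 achieves the upper bound.*

**Remark 9.** If $f$ itself is rational of exact degree $j\ge1$ with negative poles, take $r=f$. Then $N_f(\varepsilon)=j\ell/\log(1/\rho)+O(\log\ell)$ as $\varepsilon\to0$. In particular one linear solve costs asymptotically $\ell/\log(1/\rho)$. A fixed number $j$ of successive solves costs $j$ times as much, even with the same matrix.

We turn to the functions $f_k(\lambda)=\varphi_k(-\lambda)$, for which $f_k(A)=\varphi_k(hL)$. Gonchar and Rakhmanov [11] proved that
$$\lim_{j\to\infty}E_j(f_0)^{1/j}=H_\theta\in(0,1),\qquad H_0=1/9.28903\ldots\tag{23}$$
In the form given in [23], $H_\theta=\exp(-\pi\mathbf K(1-x)/\mathbf K(x))$. Here $\mathbf K(x)$ is the complete elliptic integral with parameter $x$, and $x\in(\frac12,1)$ is the zero of ${}_2F_1(\frac\theta\pi-\frac12,\frac32-\frac\theta\pi;1;x)$.

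**Theorem 10.** *Fix $\Omega$ and $k\ge0$. As $\varepsilon\to0$,*
$$N_{f_k}(\varepsilon)=\frac{\Lambda_{f_0}(\varepsilon)}{\log(1/\rho)}+O(\ell\log\ell)\ \sim\ \frac{\log^2(1/\varepsilon)}{2\log(1/H_\theta)\,\log(1/\rho)}.$$
*For any fixed $0<c_1\le c_2$, this cost is attained with a single factorization of $I-\delta L_0$ whenever $c_1\ell\le h/\delta\le c_2\ell$.*

**Proof.** Constants may now also depend on $k$, $c_1$ and $c_2$. Put $\tau=h/\delta$ and $z=\tau/(\tau+\lambda)$. As $\lambda$ ranges over $\Sigma\cup\{\infty\}$, the variable $z$ ranges over a convex compact set independent of $\tau$.

Fix $\theta<\theta'<\pi/2$. Let $\Gamma$ be the positively oriented boundary of $\{\xi:|\arg(1-\xi)|\le\theta'\}$. The residue theorem gives, as in [19],
$$f_k(\lambda)=\frac1{2\pi i}\int_\Gamma\frac{e^{\tau\xi}}{(\tau\xi)^k}\,\frac{z}{1-(1-\xi)z}\,d\xi.$$
The part with $\operatorname{Re}\xi\le-2/c_1$ is $O(\varepsilon^2)$ uniformly on $\Sigma$. The rest is analytic in $z$ and bounded by $Ce^\tau$ on a fixed neighbourhood of the compact set. By the Bernstein–Walsh theorem, real polynomials in $z$ of degree $m$ approximate it within $Ce^{\tau-cm}$.

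So $f_k$ has an RD approximant with pole $-\tau$, degree $O(\ell)$ and error $O(\varepsilon^2)$. Theorem 8 applies with remainder $O(\ell\log\ell)$. The method of Section 4 then solves only with $\tau+A_0=\tau(I-\delta L_0)$.

Next we compare consecutive values of $k$. Since $f_k=1/k!-\lambda f_{k+1}$, we have
$$f_{k+1}/z=f_{k+1}-(f_k-1/k!)/\tau .$$
This function thus has an RD approximant $q$ of degree $O(\ell)$ with error $O(\varepsilon^2)$. For small $\varepsilon$, the functions $zq$ and $1/k!-\tau(1-z)q$ satisfy (3) for $f_{k+1}$ and $f_k$ respectively.

For $\chi=z$ or $\chi=\tau(1-z)$,
$$(\chi q)[\lambda,\mu]=\chi(\lambda)\,q[\lambda,\mu]+\chi[\lambda,\mu]\,q(\mu).$$
Multiplication by $\chi$ changes the norm of an element of $\mathcal R$ by a factor between $\nu^{-C}$ and $\nu^C$. Indeed $|\chi|\preceq1$ on $\Sigma$, and $|\chi|\succeq1$ for $t_-/9\le|\lambda|\le9t_+$, where $\|\cdot\|_w$ is attained. Lemma 2 transfers this to $\|\cdot\|_2$.

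The second kernel has rank one. By interlacing of singular values, it changes $\Delta$ by $O(\ell)$. Hence $\Delta(\chi q)=\Delta(q)+O(\ell\log\ell)$ for both choices of $\chi$. By (8),
$$\Lambda_{f_{k+1}}(\varepsilon)=\Lambda_{f_k}(\varepsilon)+O(\ell\log\ell).$$

Finally, (23) gives $\Lambda_{f_0}(\varepsilon)\sim\sum_j(\ell-j\log(1/H_\theta))_+\sim\ell^2/(2\log(1/H_\theta))$. ∎

For $\theta=0$, the independence of $k$ in the leading term also follows from Theorem 8 and Schmelzer's theorem that $E_j(f_k)^{1/j}\to H_0$ [18].

**Remark 11.** In the symmetric case, one decimal digit costs asymptotically $\log10/(2\log(1/H_0))\approx0.52$ full linear solves. The best RD approximant with all systems solved to full accuracy needs $\log10/\log(1+\sqrt2)\approx2.61$. With exact solves, the convergence rate depends on $\tau$ and improves when complex poles are allowed. With optimally organized inner iterations, complex poles give no gain in the leading term, and neither does tuning $\tau/\ell$ within a fixed range. This is a rigorous counterpart of the robustness in $\tau$ observed in [16].

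Theorem 8 also covers functions that need poles on many scales.

**Proposition 12.** *Fix $\Omega=[1,\kappa]$ with $\kappa>1$, and let $f(\lambda)=(1+\lambda)^{-\beta}$ with $0<\beta<1$. As $\varepsilon\to0$,*
$$N_f(\varepsilon)=\frac{\ell^3}{12\pi^2\beta\,\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}+O(\ell^2\log\ell).$$

**Proof.** As in [4], we start from
$$f(\lambda)=\frac{\sin\pi\beta}\pi\int_{\mathbb R}\frac{e^{(1-\beta)x}}{1+\lambda+e^x}\,dx.$$
Uniformly for $\lambda\ge0$, the integrand is analytic in $|\operatorname{Im}x|\le\pi/2$ and bounded there by $e^{-\min(\beta,1-\beta)|\operatorname{Re}x|}$. Apply the trapezoidal rule with step a small multiple of $1/\ell$, truncated at a large multiple of $\ell$. This gives (3) with $m=O(\ell^2)$ and $\log(s_1/s_m)=O(\ell)$.

In the variable $1/(1+\lambda)\in[0,1]$, Stahl's theorem [21] gives $\log E_j(f)=-2\pi\sqrt{\beta j}+O(1)$. Hence $\Lambda_f(\varepsilon)=\ell^3/(12\pi^2\beta)+O(\ell^2)$, and Theorem 8 applies. ∎

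## 7 Conclusions

A factorization of $I-\delta L$ gives $\varphi_k(hL)v$ in $O(\log(1/\varepsilon))$ solves. An equivalent symmetric matrix $L_0$ requires order $\log^2(1/\varepsilon)$ products with $L$ in the worst case, even if every function of $L_0$ is available for free. To this extent Novati's reservation about inner–outer iteration is justified for every algorithm in the model. The least possible cost is given by (1), and an RD approximation with residual feedback attains it from one factorization.

The results are for exact arithmetic and for matrices of unrestricted order and stiffness. In the nonsymmetric case the lower bound does not allow products with $L^T$. We have not estimated the constants in the remainders, so the gain at practical tolerances remains to be measured.
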